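# An Upper Bound for Accelerated Procedures in Discrete Markov Control Problems: Counterexamples and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 1 of a 1970 report by Kushner and Kleinman asserts that three accelerated dynamic programming procedures satisfy $\limsup_n V^n\le V$, the optimal cost, whenever the iteration matrix $M$ of the optimal control has spectral radius less than one. This is false, already for one nontarget state, so it cannot be proved at full strength. The assertion does hold when $M$ is nonnegative. Under the spectral hypothesis alone, it holds for suitable averages of the iterates, and hence with $\liminf$ in place of $\limsup$. One short computation covers the nonnegative case and two of the procedures in general. The third procedure needs two elementary lemmas.

## 1. Introduction

Consider a controlled Markov chain on $\{0,1,\dots,N\}$, in which state $0$ is an absorbing, cost-free target. At a state $i\ge1$, the control $\alpha\in U_i$ costs $k(i,\alpha)$ and gives transition probabilities $p_{ij}(\alpha)$. We keep the standing conditions of Kushner and Kleinman [1].

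**(C1)** Each $U_i$ is compact, and $k(i,\cdot)$, $p_{ij}(\cdot)$ are continuous.

**(C2)** The probability of reaching $0$ within $N$ steps has a positive lower bound, uniformly over initial states and control vectors.

The least expected total cost $V=(V_1,\dots,V_N)$ and an optimal control $\bar u$ then satisfy the dynamic programming equation [1], [2]

$$
V_i=\min_\alpha\Big[\sum_{j=1}^N p_{ij}(\alpha)V_j+k(i,\alpha)\Big]=\sum_{j=1}^N p_{ij}(\bar u_i)V_j+k(i,\bar u_i).\tag{1}
$$

Three accelerated procedures for solving (1), called AJ, SAGS and AGS, were introduced in [1] and are recalled in Section 2. With the control frozen at $\bar u$, each becomes a linear iteration with some matrix $M$. Write $V^n$ for the iterates of the nonlinear procedure and $\rho$ for spectral radius. Theorem 1 of [1] is the assertion

$$
\rho(M)<1\quad\Longrightarrow\quad\limsup_n V_i^n\le V_i\ \text{ for all } i.\tag{K}
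$$

*Assertion (K) is false for each of the three procedures* (Section 5). The argument in [1] correctly obtains $V^{n+1}-V\le M(V^n-V)$. Its display (12) then iterates this inequality by multiplying it by $M$. That step needs $M\ge0$, and acceleration can make entries of $M$ negative. All references here are to the report; we have not seen the 1971 journal version.

The repair is to average the inequality before iterating it. Theorem 1 below does this with Pascal's rule. It gives (K) itself when $M\ge0$, and gives (K) for binomial means of the AJ and SAGS iterates with no sign restriction. Only the single control $\bar u$ enters the proof. Theorem 2, whose proof is longer, gives (K) for Cesàro means of the AGS iterates. Thus, for all three procedures, (K) becomes true on replacing $\limsup$ by $\liminf$.

The closest convergence results restrict the acceleration parameter. For discounted problems, Reetz [3] (see also [4]) obtains a contraction when the iteration coefficients are nonnegative for *every* control. Max norm conditions are given in [1, Section 4] and [5, Proposition 3.1]. The connection between relaxation and binomial (Euler) means is classical for linear equations [6]. We know of no earlier record of the failure of (K), or of the averaged bounds.

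## 2. The Accelerated Procedures

Let $\Omega$ be a diagonal matrix with diagonal entries $\omega_i\ge1$, and let $V^0$ be arbitrary. The accelerated Jacobi procedure (AJ) is

$$
V_i^{n+1}=\omega_i\min_\alpha\Big[\sum_{j=1}^N p_{ij}(\alpha)V_j^n+k(i,\alpha)\Big]+(1-\omega_i)V_i^n .\tag{2}
$$

The semi-accelerated Gauss-Seidel procedure (SAGS) is

$$
\tilde V_i^{n}=\min_\alpha\Big[\sum_{1\le j<i}p_{ij}(\alpha)\tilde V_j^n+\sum_{j\ge i}p_{ij}(\alpha)V_j^n+k(i,\alpha)\Big],\qquad
V_i^{n+1}=\omega_i\tilde V_i^n+(1-\omega_i)V_i^n .\tag{3}
$$

The accelerated Gauss-Seidel procedure (AGS) is

$$
V_i^{n+1}=\omega_i\min_\alpha\Big[\sum_{1\le j<i}p_{ij}(\alpha)V_j^{n+1}+\sum_{j\ge i}p_{ij}(\alpha)V_j^n+k(i,\alpha)\Big]+(1-\omega_i)V_i^n .\tag{4}
$$

Inequalities and absolute values for vectors and matrices are taken entrywise, and $\mathbf 1$ is the vector of ones. Write $P=\{p_{ij}(\bar u_i)\}_{i,j\ge1}=L+T$, where $L$ is strictly lower triangular and $T$ is upper triangular. Since $L$ and $\Omega L$ are nonnegative and nilpotent, $(I-L)^{-1}\ge I$ and $(I-\Omega L)^{-1}\ge I$.

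Put $e^n=V^n-V$ and $\tilde e^n=\tilde V^n-V$. In (2)–(4), bound each minimum by its value at $\bar u_i$ and use (1). This gives, respectively,

$$
e^{n+1}\le(\Omega P+I-\Omega)e^n,\tag{5a}
$$

$$
(I-L)\tilde e^n\le Te^n,\qquad e^{n+1}=\Omega\tilde e^n+(I-\Omega)e^n,\tag{5b}
$$

$$
(I-\Omega L)e^{n+1}\le(\Omega T+I-\Omega)e^n.\tag{5c}
$$

Multiplying by the nonnegative inverses, we recover in each case the comparison used in [1],

$$
e^{n+1}\le Me^n,\tag{6}
$$

where

$$
M=\begin{cases}\Omega P+I-\Omega&\text{(AJ)},\\ \Omega(I-L)^{-1}T+I-\Omega&\text{(SAGS)},\\ (I-\Omega L)^{-1}(\Omega T+I-\Omega)&\text{(AGS)}.\end{cases}\tag{7}
$$

These are the three matrices in (11a)–(11c) of [1].

## 3. Positivity in the Linear Problem

This section is used only for Theorem 2. Take $M$ to be the AGS matrix, and define

$$
H(z)=I-\Omega L-z(\Omega T+I-\Omega)=(I-\Omega L)(I-zM),\qquad G(z)=H(z)^{-1}.
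$$

If $\rho(M)<1$, then $G(z)=\sum_n z^nM^n(I-\Omega L)^{-1}$ has radius of convergence greater than one. The first lemma is a standard M-matrix argument (compare [7, Chapter 6]). The second adapts Pólya's argument for positive polynomials [8]; see [9] for related results on power series.

**Lemma 1.** *If $\rho(M)<1$, each entry of $G(z)$ is either identically zero or positive on $(0,1]$.*

**Proof.** For $0\le z\le1$, the off-diagonal entries of $H(z)$ are nonpositive. The vector $x(z)=G(z)\mathbf 1$ is continuous, and $x(0)\ge\mathbf 1$. At a first $z\in[0,1]$ where some component $x_i$ vanished, we would have $1=(Hx)_i\le0$. So all components stay positive.

The equation $Hx=\mathbf 1$ now shows that the diagonal part $\Delta$ of $H$ has positive diagonal entries. It also shows that $J=I-\Delta^{-1}H\ge0$ satisfies $(Jx)_i<x_i$ for all $i$. Hence $\rho(J)<1$ and $G=\sum_{r\ge0}J^r\Delta^{-1}$.

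For $0<z\le1$, we have $J_{ij}>0$ exactly when $i\ne j$ and $P_{ij}>0$. Therefore the set of positive entries of $G(z)\ge0$ is the same for all such $z$. Q.E.D.

**Lemma 2.** *Let the real power series $g(z)=\sum_l g_lz^l$ have radius of convergence greater than one and be positive on $(0,1]$. Then $(1-z)^{-m-1}g(z)$ has nonnegative coefficients for all large integers $m$.*

**Proof.** After dividing by a power of $z$, we may suppose that $g\ge\delta>0$ on $[0,1]$. The coefficients of $(1-z)^{-m-1}$ are $\sigma_j=\binom{j+m}{m}$, and $\sigma_{j-1}/\sigma_j=j/(j+m)$. Fix $n$ and put

$$
x_r=\frac{(n-r)^+}{(n-r)^++m}\in[0,1].
$$

The coefficient of $z^n$ in the product is $\sigma_n\sum_{l\ge0}g_l\,x_0\cdots x_{l-1}$, the terms with $l>n$ being zero. Since $|x_r-x_0|\le r/m$, we have $|x_0\cdots x_{l-1}-x_0^l|\le l^2/m$. The sum is therefore at least

$$
g(x_0)-\frac1m\sum_l l^2|g_l|\ \ge\ \delta-\frac1m\sum_l l^2|g_l| .
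$$

This is positive for large $m$, uniformly in $n$. Q.E.D.

## 4. Upper Bounds for the Nonlinear Iterations

For $0<t\le1$, define the binomial means

$$
\hat V^n=\sum_{r=0}^n b_{nr}V^r,\qquad b_{nr}=\binom nr t^r(1-t)^{n-r}.
$$

When $t=1$, they are the iterates themselves.

**Theorem 1.** *For any of the three procedures, let $\rho(M)<1$, and let $t\in(0,1]$ be such that $A=(1-t)I+tM\ge0$. Then*

$$
\hat V^n-V\le A^n(V^0-V)\to0 .
$$

*In particular:*

*(a) If $M\ge0$, then $\limsup_nV_i^n\le V_i$ for all $i$.*

*(b) For AJ and SAGS, with $t=1/\max_i\omega_i$ and no sign condition on $M$, we have $\limsup_n\hat V_i^n\le V_i$ for all $i$.*

**Proof.** Put $\hat e^n=\hat V^n-V$. By Pascal's rule and (6),

$$
\hat e^{n+1}=\sum_{r=0}^n b_{nr}\big[(1-t)e^r+te^{r+1}\big]\le\sum_{r=0}^n b_{nr}Ae^r=A\hat e^n .
$$

Since $A\ge0$, this inequality can be iterated, giving $\hat e^n\le A^ne^0$. Also $\rho(A)\le1-t+t\rho(M)<1$, so $A^n\to0$. For (a), take $t=1$. For (b), (7) gives $A\ge I-t\Omega\ge0$. Q.E.D.

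By (7), part (a) applies to all three procedures whenever $\omega_i(1-p_{ii}(\bar u_i))\le1$ for every $i$. Nothing is required of the other controls.

**Remark.** The hypothesis $\rho(M)<1$ can be dropped from Theorem 1. Let $w=(I-P)^{-1}\mathbf 1\ge\mathbf 1$ be the vector of mean absorption times under $\bar u$, which is finite by (C2). By (7), $I-M=W(I-P)$, where $W$ is $\Omega$, $\Omega(I-L)^{-1}$ or $(I-\Omega L)^{-1}\Omega$, respectively. In each case $W\ge I$, so

$$
Aw\le w-t\mathbf 1\le\gamma w,\qquad \gamma=1-t/\max_iw_i<1 .
$$

With $A\ge0$, this already gives $A^n\to0$.

The AGS matrix can have negative entries off the diagonal, and then no $t$ is admissible. For this procedure we use the Cesàro means of order $m+1$,

$$
\bar V^n=\frac{\sum_{r=0}^n\sigma_{n-r}V^r}{\sum_{r=0}^n\sigma_r},\qquad\sigma_j=\binom{j+m}{m}.
$$

Their largest weight is $\sigma_n/\sum_{r\le n}\sigma_r=(m+1)/(n+m+1)$.

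**Theorem 2.** *For AGS, let $\rho(M)<1$. There is an integer $m\geq 0$, depending only on $P$ and $\Omega$, for which*

$$
\bar V^n-V\le\frac{m+1}{n+m+1}\sum_{r=0}^\infty|M^r(V^0-V)|\to0 .
$$

**Proof.** By Lemmas 1 and 2, choose $m$ so that $(1-z)^{-m-1}G(z)$ has nonnegative coefficients. Let $e(z)=\sum_ne^nz^n$, regarded as a formal power series. By (5c),

$$
H(z)e(z)\le(I-\Omega L)e^0
$$

coefficient by coefficient. Multiplication by $(1-z)^{-m-1}G(z)$ preserves this relation, and yields

$$
(1-z)^{-m-1}e(z)\le(1-z)^{-m-1}(I-zM)^{-1}e^0 .
$$

Comparing coefficients of $z^n$,

$$
\sum_{r=0}^n\sigma_{n-r}e^r\le\sum_{r=0}^n\sigma_{n-r}M^re^0\le\sigma_n\sum_{r=0}^\infty|M^re^0| .
$$

The last series converges because $\rho(M)<1$. Divide by $\sum_{r\le n}\sigma_r$. Q.E.D.

**Corollary.** *For each of AJ, SAGS and AGS, if $\rho(M)<1$, then $\liminf_nV_i^n\le V_i$ for every $i$ and every $V^0$.*

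**Proof.** In both kinds of mean, the weights are nonnegative and sum to one, and the weight of any fixed iterate tends to zero. If $V_i^n\ge V_i+\delta$ for some $\delta>0$ and all large $n$, the $i$th component of the means would have lower limit at least $V_i+\delta$. This contradicts Theorem 1(b) or Theorem 2. Q.E.D.

## 5. Counterexamples

Both examples satisfy (C1) and (C2) and have a unique optimal control. In both, $\Omega=\omega I$.

**Example 1: one nontarget state.** Let $N=1$, so that the three procedures coincide. There are two controls:

- The first has $p_{11}=2/5$ and $k=15$, for a total cost of $25$.
- The second has $p_{11}=1/5$ and $k=21$, for a total cost of $26.25$.

Thus $V=25$. With $\omega=3$, we have $M=-4/5$, and the iteration is

$$
V^{n+1}=\min\Big(45-\tfrac45V^n,\ 63-\tfrac75V^n\Big).
$$

From $V^0=0$ it produces $0,45,0,45,\dots$. Hence $\rho(M)<1$, but $\limsup_nV^n=45>V$, and (K) fails.

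The bound $e^n\le M^ne^0$ claimed in [1] breaks at $n=3$, where $e^3=20$ and $M^3e^0=12.8$. The binomial means with $t=1/3$ tend to $22.5<V$. So they obey Theorem 1, but need not converge to $V$.

**Example 2: unbounded iterates for every $1<\omega<2$.** Put $\theta=\omega-1$. Choose $q\in(0,1)$ and $\lambda$ with $1<\lambda<\omega q^2$. Arrange the states in a cycle $1\to2\to\dots\to N\to1$, with $N=3$ for SAGS and AGS, and $N=2$ for AJ. Each state has two controls:

- *Stop* costs $0$ and leads to the target.
- *Move* costs $1$. It leads to the next state of the cycle with probability $q$, and to the target otherwise.

Stopping is optimal, so $V=0$ and $P=0$. For each procedure $M=-\theta I$, and $\rho(M)=\theta<1$.

Let $f(s)=\min(0,1+qs)$. This function is nondecreasing, nonpositive, and zero for $s\ge0$. For $y\ge0$, both $f(-y)$ and $f(f(-y))$ are at most $2-q^2y$. Hence, for $y\ge y_0=2\omega/(\omega q^2-\lambda)$,

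$$
\omega f(-y)\le-\lambda y,\qquad\omega f(f(-y))\le-\lambda y.\tag{8}
$$

For $N=3$, one iteration takes $x$ to $x'$, where

$$
x_1'=-\theta x_1+\omega f(x_2),\qquad x_2'=-\theta x_2+\omega f(x_3),\qquad x_3'=-\theta x_3+\omega f(\xi).
$$

Here $\xi=f(x_2)$ for SAGS and $\xi=x_1'$ for AGS. For $y\ge y_0$, consider two cases.

(i) Suppose $x_1,x_3\ge0$ and $x_2\le-y$. Then $x_1'\le\omega f(-y)\le f(-y)$, so $\xi\le f(-y)$ for both procedures. By (8), $x_1',x_3'\le-\lambda y$. Also $x_2'=-\theta x_2\ge\theta y$.

(ii) Suppose $x_1,x_3\le-y$ and $x_2\ge0$. Then $x_1'=-\theta x_1\ge0$, so $\xi\ge0$ and $x_3'=-\theta x_3\ge0$. By (8), $x_2'\le-\lambda y$.

Starting from $V^0=(0,-y_0,0)$, the two cases alternate, and $y$ is multiplied by $\lambda$ at each step. Therefore

$$
V_2^{2n+1}\ge\theta\lambda^{2n}y_0\to+\infty .
$$

For AJ with $N=2$, delete the third coordinate and replace $f(x_3)$ by $f(x_1)$. The same two cases give the same conclusion.

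Since $\theta$ can be arbitrarily small, (K) cannot be saved by a smaller positive bound on $\rho(M)$. Nor can the condition $M\ge0$ in Theorem 1(a) be relaxed to allow arbitrarily small negative entries.

## Conclusions

Stability of the linear iteration for the optimal control does not bound the accelerated iterates from above, even for $\omega$ arbitrarily close to one. The bound asserted in [1] is valid when the iteration matrix is nonnegative. Under the spectral hypothesis alone, it is valid for binomial means (AJ, SAGS), for Cesàro means of sufficiently high order (AGS), and for the lower limit of the iterates (all three procedures).
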